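# A Polynomial-Time Algorithm for Globally Monotone Polynomial Complementarity Problems over the Orthant

Claude

*Autonomous unpublished manuscript*

**Abstract**

For monotone linear complementarity problems, solvability can be decided and a solution can be found in polynomial time, with no regularity assumption. The homogeneous models of Andersen and Ye and of Yoshise carry part of this theory to nonlinear maps, but they identify solutions and infeasibility only in the limit. We study polynomial maps of arbitrary degree with integer coefficients. Let $L$ be the sum of the dimension, the degree and the bit length of the coefficients. For a map which is monotone on all of $\Re^n$, we prove the following for the problem over the nonnegative orthant: (a) A feasible problem has a solution of norm at most $2^{\mathrm{poly}(L)}$. (b) An infeasible problem has a linear certificate of polynomial size. (c) A deterministic algorithm decides solvability exactly and, in the solvable case, finds a point within distance $\epsilon$ of a solution, using $\mathrm{poly}(L,\log\epsilon^{-1})$ evaluations and bit operations. If the map is monotone only on the orthant, then (a) fails, but the infimum of the uniform shifts which make the problem solvable can still be approximated in polynomial time from the list of monomials. Over any symmetric cone, strong infeasibility for a globally monotone polynomial map reduces to a linear conic problem. We also show that Yoshise's scaled Lipschitz condition, imposed for all scalings, admits a non-affine map exactly when the cone has a half-line factor.

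**Key words.** Complementarity problem, monotone polynomial map, polynomial-time algorithm, symmetric cone, homogeneous model.

**AMS subject classifications.** 90C33, 90C23, 90C25, 90C60

## 1 Introduction

In 1979, Kozlov, Tarasov and Khachiyan [13] proved that convex quadratic programs, and hence monotone linear complementarity problems, are solvable in polynomial time. An interior point algorithm for the latter was given by Kojima, Mizuno and Yoshise [12]. For rational data, the linear theory has three parts (cf. [6]):

(a) A feasible problem has a solution whose norm is at most exponential in a polynomial of the input size.

(b) An infeasible problem has a certificate of polynomial size.

(c) A polynomial-time algorithm decides which case occurs and solves the problem. It needs no feasible point, no bound on the solutions and no condition number.

Andersen and Ye [2] introduced a homogeneous model to treat nonlinear monotone problems without regularity assumptions. Yoshise [21, 22] extended the model and its algorithms to symmetric cones; see [3, 7] for recent related embeddings. For a nonlinear map, the model reveals a solution or a certificate at an accumulation point of a path, and these results do not bound how far the path must be followed. Moreover, the analysis in [22] uses a Lipschitz condition and a scaled Lipschitz condition, each of which excludes every non-affine polynomial map. The purpose of this paper is to establish (a)–(c) for globally monotone polynomial maps of any degree.

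Let $V$ be a Euclidean Jordan algebra with identity $e$, inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, norm $\|\cdot\|$ and symmetric cone $K$ (cf. [9]). A map $\psi$ is *monotone on* a set $X$ if $\langle\psi(x)-\psi(x'),x-x'\rangle\ge0$ for all $x,x'\in X$. It is *globally monotone* if it is monotone on $V$. We consider the problem

$$
\mathrm{CP}(\psi)\qquad\text{Find } x\in K\ \text{ s.t. }\ \psi(x)\in K,\ \ \langle x,\psi(x)\rangle=0 .
$$

It is *feasible* if $\psi(x)\in K$ for some $x\in K$. We measure infeasibility by

$$
\rho(\psi):=\inf\{\delta\in\Re:\ \mathrm{CP}(\psi+\delta e)\text{ is feasible}\}\in[-\infty,\infty).
$$

Since $e\in\mathrm{int}K$, we have $\rho(\psi)>0$ exactly when $y-\psi(x)$ is bounded away from zero for $x,y\in K$. This is *strong infeasibility* in the sense of [22].

For statements on complexity we take $V=\Re^n$, $K=\Re^n_+$ and $e=(1,\dots,1)^T$. An *integer polynomial map of size* $L=n+d+b$ is a polynomial map $\Re^n\to\Re^n$ of degree at most $d\ge1$ whose coefficients are integers of absolute value at most $2^b$. The number of monomials may be exponential in $L$. The accuracy $\epsilon\le1$ is a power of two, and monotonicity is always a promise on the input.

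Our main result is the following.

**Theorem 1.1.** *Let $K=\Re^n_+$, and let $\psi$ be a globally monotone integer polynomial map of size $L$.*

**(i)** *If $\mathrm{CP}(\psi)$ is feasible, then it has a solution of norm at most $2^{\mathrm{poly}(L)}$.*

**(ii)** *Otherwise there is a rational $h\ge0$ of encoding length $\mathrm{poly}(L)$ such that $h^T\psi(x)=-1-c^Tx$ identically, for some $c\ge0$.*

**(iii)** *A deterministic algorithm, given $n,d,b$ and $\epsilon$, decides whether $\mathrm{CP}(\psi)$ is solvable. If it is, the algorithm returns a rational point within distance $\epsilon$ of an exact solution. It uses $\mathrm{poly}(L,\log\epsilon^{-1})$ bit operations and exact evaluations of $\psi$ at rational points.*

In [22] the map is assumed to be monotone only on $K$. This larger class contains the optimality systems of programs with convex polynomial constraints. Here even approximate solutions can require exponentially many digits, and exact decision is at least as hard as the square-root sum problem (Example 5.1). Nevertheless, solvability can be tested up to any tolerance in polynomial time.

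**Theorem 1.2.** *Let $K=\Re^n_+$, and let $\psi$ be an integer polynomial map which is monotone on $\Re^n_+$. Suppose that $\psi$ is given by its list of monomials, with exponents in unary, and let $\ell$ be the input length.*

**(i)** *In deterministic time $\mathrm{poly}(\ell,\log\epsilon^{-1})$, one can decide whether $\rho(\psi)=-\infty$ and, if not, compute $\rho(\psi)$ within error $\epsilon$.*

**(ii)** *A deterministic algorithm always terminates in one of two ways. Either it correctly reports strong infeasibility in time $\mathrm{poly}(\ell,\log\epsilon^{-1})$, or it returns $x\ge0$ with $\|\min\{x,\psi(x)\}\|_\infty\le\epsilon$ in time $\mathrm{poly}(\ell,\log\epsilon^{-1},\log(2+R))$. Here $R$ is the least norm of a solution of $\mathrm{CP}(\psi+\frac\epsilon2e)$, which is solvable in the second case.*

The closest earlier work is that of Slot, Steurer and Wiedmer [20]. They proved that a convex polynomial of arbitrary degree can be minimized over a polyhedron, to accuracy $\epsilon$ in objective value, in polynomial time. They split off the directions in which the polynomial is linear and bound the rest from below by a quadratic. We follow this plan. However, a monotone map has no potential and no convex sublevel sets, and the skew part of its Jacobian may be unbounded. Our substitute for convexity is a two-dimensional inequality (Lemma 3.1). Theorem 1.1 covers saddle point and equilibrium problems as well as minimization, and it approximates the solution itself (Corollary 6.2).

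Earlier solution bounds for convex polynomial inequalities are described by Khachiyan [11]. The elimination of recession directions which we use in Section 5 is classical for such systems [4, 11, 14]. On a bounded set, monotone variational inequalities can be solved approximately by the ellipsoid method [1, 17], but the running time depends on a given radius. The interior point bounds in [18, Chapter 7] and [2, 22] depend on a compatibility or scaled Lipschitz constant.

The rest of the paper proceeds as follows.

In Section 2, we describe the flat directions of $\psi$ and compute $\rho(\psi)$ over any symmetric cone. Section 3 estimates the growth of $\psi$ in the other directions, and Section 4 derives the solution bound and an error bound. Maps which are monotone only on the orthant are treated in Section 5. The algorithms are given in Section 6, together with a finite termination rule for the homogeneous model. In Section 7, we answer a question raised in [22] about the scaled Lipschitz condition. Section 8 contains concluding remarks.

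## 2 Flat directions of the function $\psi$

In this section, $K$ is any symmetric cone and $\psi:V\to V$ is a polynomial map which is monotone on $K$. Define

$$
S(x):=\tfrac12\big(D\psi(x)+D\psi(x)^*\big),\qquad q:=\psi(0),\qquad J:=D\psi(0),
$$

$$
p_h(x):=\langle\psi(x),h\rangle,\qquad N:=\{h\in V:\ S(x)h=0\ \text{ for all }x\in V\}.
$$

We call the elements of the subspace $N$ *flat directions*. The operator $S(x)$ is positive semidefinite for $x\in K$. Since $S$ is polynomial, $h$ is flat as soon as $\langle h,S(x)h\rangle$ vanishes on a nonempty open subset of $K$.

The following lemma shows that flat directions in $K$ behave like multipliers of convex constraints.

**Lemma 2.1.** **(i)** *If $h\in N$, then $\psi(x+th)=\psi(x)-t\nabla p_h(x)$ for all $x\in V$ and $t\in\Re$.*

**(ii)** *If $h\in N\cap K$, then $p_h$ is concave on $K$.*

**(iii)** *If $h\in K$ and $p_h$ is bounded above on $K$, then $h\in N$.*

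**(iv)** *If $\psi$ is globally monotone, then for all $h\in N$ and $x\in V$,*

$$
p_h(x)=\langle q+Jx,h\rangle,\qquad \psi(x+h)=\psi(x)+Jh. \tag{1}
$$

*Proof.* (i): We have $D\psi(x)h=-D\psi(x)^*h=-\nabla p_h(x)$. The derivative of $p_h$ along $h$ is $\langle h,S(x)h\rangle=0$. Hence $p_h$ and $\nabla p_h$ are invariant under translation along $h$, and integration gives (i).

(ii): Differentiating (i) in $x$ gives

$$
S(x+th)=S(x)-t\nabla^2p_h(x). \tag{2}
$$

The left-hand side is positive semidefinite for $x\in K$ and $t\ge0$. Let $t\to\infty$.

(iii): For $x\in K$, the polynomial $t\mapsto p_h(x+th)$ is nondecreasing and bounded on $[0,\infty)$, so it is constant. Thus $\langle h,S(x)h\rangle=0$ on $K$.

(iv): Letting $t\to\pm\infty$ in (2) gives $\nabla^2p_h=0$. Therefore $\nabla p_h=J^*h=-Jh$, and (1) follows from (i). $\square$

We now express $\rho(\psi)$ through flat directions. Put

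$$
\Sigma:=\{h\in K:\ \langle e,h\rangle=1\},\qquad v(h):=\inf_{x\in K}\big(-p_h(x)\big).
$$

A maximum over the empty set is $-\infty$. Part (i) of the next theorem and the truncation argument in its proof are classical (cf. [8, 16]).

**Theorem 2.2.** *Let $\psi$ be a polynomial map which is monotone on a symmetric cone $K$.*

**(i)** *$\mathrm{CP}(\psi+\delta e)$ is solvable for every $\delta>\rho(\psi)$.*

**(ii)** $\rho(\psi)=\max\{v(h):\ h\in\Sigma\cap N\}$.

**(iii)** *If $\psi$ is globally monotone, then*

$$
\rho(\psi)=\max\{-\langle q,h\rangle:\ h\in\Sigma\cap N,\ -J^*h\in K\}.
$$

*In particular, $\mathrm{CP}(\psi)$ is then strongly infeasible if and only if the following linear conic system has a solution:*

$$
h\in K\cap N,\qquad -J^*h\in K,\qquad \langle q,h\rangle=-1. \tag{3}
$$

*Proof.* The function $v$ is upper semicontinuous, so it attains its maximum $\rho^*\in[-\infty,\infty)$ on the compact set $\Sigma$. If $x\in K$ and $\psi(x)+\delta e\in K$, then $\delta\ge-p_h(x)\ge v(h)$ for every $h\in\Sigma$. Hence $\rho(\psi)\ge\rho^*$.

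Suppose that $\mathrm{CP}(\psi+\delta e)$ has no solution. The variational inequality for $\psi+\delta e$ on the compact convex set $K_k=\{x\in K:\langle e,x\rangle\le k\}$ has a solution $x_k$ (cf. [8]). We must have $\langle e,x_k\rangle=k$, since otherwise $x_k$ would solve $\mathrm{CP}(\psi+\delta e)$. By monotonicity,

$$
\langle\psi(z)+\delta e,\ z-x_k\rangle\ge0\qquad(z\in K_k).
$$

Divide by $k$ and let $h\in\Sigma$ be an accumulation point of $x_k/k$. Then $p_h(z)+\delta\le0$ for all $z\in K$, so $\delta\le\rho^*$.

Thus the problem is solvable for every $\delta>\rho^*$. This gives $\rho(\psi)=\rho^*$ and (i). By (iii) of Lemma 2.1, $v=-\infty$ on $\Sigma\setminus N$, which proves (ii). For (iii), the identity (1) shows that, for $h\in N$, the value $v(h)$ is $-\langle q,h\rangle$ if $-J^*h\in K$ and is $-\infty$ otherwise. $\square$

## 3 Lower bounds of $\langle\psi(z+h)-\psi(z),h\rangle$

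In Sections 3–6, $K=\Re^n_+$ and $\psi$ is an integer polynomial map of size $L$ which is monotone on $\Re^n_+$. The symbol $\Gamma$ denotes a bound of the form $2^{\pi(L)}$, where $\pi$ is a universal polynomial. The polynomial may increase from one occurrence to the next, but only a fixed number of times.

We use three standard facts. The first two hold for every real polynomial $f$ of degree at most $d$ (cf. [5]).

- **Markov's inequality.** On an interval of length $a$, we have $\max|f'|\le(2d^2/a)\max|f|$.
- **Chebyshev's growth bound.** For $|t|\ge1$, we have $|f(t)|\le(6|t|)^d\max_{[0,1]}|f|$.
- **Hoffman's bound** (cf. [19, Chapter 10]). Let $A$ be a rational matrix of encoding length $\mathrm{poly}(L)$. For every *real* vector $c$ such that $X=\{z:Az\le c\}$ is nonempty, and every $z$, we have $\operatorname{dist}(z,X)\le\Gamma\|(Az-c)_+\|$.

Define $\bar S:=\int_{[0,1]^n}S(x)\,dx$. Its entries are bounded by $\Gamma$ and have the common denominator $2(d!)^n$, so its encoding length is $\mathrm{poly}(L)$. We have $N=\ker\bar S$. Hence the orthogonal projector $P$ onto $N^\perp$ is also rational of encoding length $\mathrm{poly}(L)$. The product of the nonzero eigenvalues of $\bar S$ is, up to sign, a nonzero coefficient of its characteristic polynomial. Each of them is therefore at least $1/\Gamma$, and

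$$
\|Ph\|^2\le\Gamma\,h^T\bar Sh\qquad(h\in\Re^n). \tag{4}
$$

For the rest of this section, $\psi$ is globally monotone. Put

$$
m_z(h):=\langle\psi(z+h)-\psi(z),h\rangle\ge0 .
$$

The next lemma transfers information from one line to all parallel lines. It involves no bound on the skew part of $D\psi$.

**Lemma 3.1.** *For all $z,h,u\in\Re^n$,*

$$
h^TS(z+u)h\le24\,d^2E,\qquad E:=\max\{m_z(h),\,m_z(-h),\,m_z(4u),\,m_z(-4u)\}.
$$

*Proof.* Let $T(s,t):=sh+4tu$, and define $\chi=(\chi_1,\chi_2):\Re^2\to\Re^2$ by

$$
\chi(s,t):=T^*\big(\psi(z+T(s,t))-\psi(z)\big)+c\,(t,-s).
$$

This map is monotone for every constant $c$. Choose $c$ so that $\chi_1(0,1)=\chi_1(0,-1)$, and call this common value $\alpha$. For $s,t\in\{-1,1\}$,

$$
s\chi_1(s,0)=m_z(sh)\in[0,E],\qquad t\chi_2(0,t)=m_z(4tu)\in[0,E].
$$

Monotonicity between $(s,0)$ and $(0,t)$ gives

$$
s\alpha+t\chi_2(s,0)\le s\chi_1(s,0)+t\chi_2(0,t)\le2E .
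$$

Hence $s\alpha+|\chi_2(s,0)|\le2E$ for both signs of $s$. It follows that $|\alpha|\le2E$ and $|\chi_2(s,0)|\le4E$. At each vertex $w$ of the unit $\ell_1$-ball of $\Re^2$, we thus have $\langle\chi(w),w\rangle\le E$ and $\|\chi(w)\|_\infty\le4E$.

Let $\|y\|_1\le1/2$. For each such vertex,

$$
\langle\chi(y),w-y\rangle\le\langle\chi(w),w-y\rangle\le3E .
$$

The points $y\pm(1/2,0)$ are convex combinations of the vertices, so $|\chi_1(y)|\le6E$. In particular, the polynomial $s\mapsto\chi_1(s,1/4)$ is bounded by $6E$ on $[-1/4,1/4]$. Its derivative at $0$ is $h^TS(z+u)h$, and Markov's inequality completes the proof. $\square$

Averaging this inequality gives growth estimates at large and at small distances.

**Lemma 3.2.** *Let $\|z\|\le\Gamma$. For every $h\in\Re^n$:*

**(i)** $\|Ph\|^2\le\Gamma\,(1+m_z(h))$.

**(ii)** *If $m_z(h)\le1$, then $\|Ph\|\le\Gamma\,m_z(h)^{1/(d+1)}$.*

*Proof.* The polynomial $t\mapsto\langle\psi(z+th)-\psi(z),h\rangle$ lies between $0$ and $m_z(h)$ on $[0,1]$. By Chebyshev's bound,

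$$
m_z(th)\le(6|t|)^{d+1}m_z(h)\qquad(|t|\ge1). \tag{5}
$$

(i): If $z+u\in[0,1]^n$, then $m_z(\pm4u)\le\Gamma$. Integrate Lemma 3.1 over these $u$, and use (5) with $t=-1$ and then (4).

(ii): Let $A$ be the constant in (i), and assume $Ph\ne0$. Put $t:=\sqrt{2A}/\|Ph\|$. Then $t\ge1$ by (i). Applying (i) to $th$ gives $m_z(th)\ge1$. By (5), $1\le(6t)^{d+1}m_z(h)$, that is, $\|Ph\|\le6\sqrt{2A}\,m_z(h)^{1/(d+1)}$. $\square$

## 4 Sizes of solutions and an error bound

In this section, $\psi$ is globally monotone. We first prove (i) and (ii) of Theorem 1.1.

**Theorem 4.1.** *Exactly one of the following holds.*

**(i)** *$\mathrm{CP}(\psi)$ has a solution $x^*$ with $\|x^*\|\le\Gamma$.*

**(ii)** *The system (3) has a rational solution $h$ of encoding length $\mathrm{poly}(L)$. In this case $h^T\psi(x)=-1+(J^Th)^Tx\le-1$ for all $x\ge0$, so $\mathrm{CP}(\psi)$ is infeasible.*

*Proof.* The data of the linear system (3) have encoding length $\mathrm{poly}(L)$. If it is solvable, then it has a rational solution of such length, and (ii) follows from (1).

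Suppose that (3) has no solution. By Theorem 2.2, $\mathrm{CP}(\psi+\delta e)$ is solvable for every $\delta>0$. By Farkas' lemma, there are $\bar x,\bar y\ge0$ with $q+J\bar x-\bar y\in N^\perp$, and we may take $\|\bar x\|,\|\bar y\|\le\Gamma$. By (1), the vector $a:=\psi(\bar x)-\bar y$ belongs to $N^\perp$. Also $\|a\|\le\Gamma$.

Fix $\delta\in(0,1]$. Let $x$ solve $\mathrm{CP}(\psi+\delta e)$, and put $y:=\psi(x)+\delta e$. Since $x^Ty=0$ and $x,y,\bar x,\bar y\ge0$,

$$
\begin{aligned}
m_{\bar x}(x-\bar x)&=(y-\bar y)^T(x-\bar x)-\delta e^T(x-\bar x)-a^T(x-\bar x)\\
&\le\bar x^T\bar y+e^T\bar x+\|a\|\,\|P(x-\bar x)\| .
\end{aligned}
$$

By (i) of Lemma 3.2, $\|P(x-\bar x)\|^2\le\Gamma(1+\|P(x-\bar x)\|)$. Hence $\|Px\|\le\Gamma$. By (1),

$$
y-Jx=\psi(Px)-JPx+\delta e,
$$

so $\|y-Jx\|\le\Gamma$ as well.

Let $I:=\{i:x_i>0\}$, and consider the following linear system in $(x',y')$:

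$$
\begin{gathered}
x',y'\ge0,\qquad x'_i=0\ \ (i\notin I),\qquad y'_i=0\ \ (i\in I),\\
Px'=Px,\qquad y'-Jx'=y-Jx .
\end{gathered}
$$

It is satisfied by $(x,y)$. Hoffman's bound at the origin gives a solution with $\|x'\|\le\Gamma$. Since $x'-x\in N$, the identity (1) yields

$$
\psi(x')+\delta e=y+J(x'-x)=y' .
$$

Thus $x'$ solves $\mathrm{CP}(\psi+\delta e)$. The bound on $x'$ is independent of $\delta$, so an accumulation point as $\delta\to0$ proves (i). $\square$

For $R\ge1$ and $x\in[0,R]^n$, define

$$
\mathrm{gap}_R(x):=\max_{z\in[0,R]^n}\psi(x)^T(x-z).
$$

**Lemma 4.2.** *Suppose that $\psi$ is monotone on $\Re^n_+$ and that $\mathrm{CP}(\psi)$ has a solution $x^*$ with $\|x^*\|_\infty\le R-1$. If $x\in[0,R]^n$ and $\mathrm{gap}_R(x)\le\eta$, then*

$$
\psi(x)\ge-\eta e,\qquad x^T\psi(x)\le\eta,\qquad x_i\psi_i(x)\le\eta\ \ (i=1,\dots,n),\qquad m_{x^*}(x-x^*)\le\eta .
$$

*Proof.* We have $\psi(x)^T(x-x^*)\ge\psi(x^*)^T(x-x^*)\ge0$. The four assertions follow by taking $z=x^*+e_i$, $z=0$, $z=x-x_ie_i$ and $z=x^*$, where $e_i$ is the $i$th unit vector. $\square$

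Solutions are in general irrational. The next theorem rests on the fact that their irrationality affects only the right-hand side of a rational linear system.

**Theorem 4.3.** *In the setting of Lemma 4.2, suppose that $\psi$ is globally monotone, $R\le\Gamma$ and $\eta\le1$. Then $x$ is within distance $\Gamma\eta^{1/(d+1)}$ of a solution of $\mathrm{CP}(\psi)$.*

*Proof.* Put $y^*:=\psi(x^*)$. For $h\in N$, the identities (1) and $(J+J^T)h=0$ give $\psi(x^*+h)=y^*+Jh$ and

$$
(x^*+h)^T\psi(x^*+h)=h^T(q+Jx^*)+(x^*)^TJh+h^TJh=q^Th. \tag{6}
$$

Hence $x^*+h$ solves $\mathrm{CP}(\psi)$ whenever

$$
Ph=0,\qquad h\ge-x^*,\qquad Jh\ge-y^*,\qquad q^Th\le0. \tag{7}
$$

This system is satisfied by $h=0$, and its matrix is rational of encoding length $\mathrm{poly}(L)$.

By Lemma 4.2 and (ii) of Lemma 3.2,

$$
\zeta:=\|P(x-x^*)\|\le\Gamma\eta^{1/(d+1)}.
$$

Let $h:=x-x^*-P(x-x^*)\in N$, so that $\|x^*+h-x\|=\zeta$. The maps $\psi$ and $z\mapsto z^T\psi(z)$ are $\Gamma$-Lipschitz on a ball containing $x$ and $x^*+h$. By Lemma 4.2 and (6), the vector $h$ violates each inequality of (7) by at most $\eta+\Gamma\zeta$. Hoffman's bound completes the proof. $\square$

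## 5 Maps which are monotone only on the orthant

We begin with examples which show how the situation changes without global monotonicity.

**Example 5.1.** (i) The map $\psi(x)=(2x_1x_2-2x_2+1,\ -(x_1-1)^2)$ is monotone on $\Re^2_+$. Every feasible point has $x_1=\psi_1(x)=1$, so the problem is feasible and has no solution (cf. Megiddo [15]).

(ii) Let $g$ be a vector of concave quadratic functions, and put $\psi(x,\lambda):=(-Dg(x)^T\lambda,\ g(x))$. The symmetric part of the Jacobian is $\operatorname{diag}(-\sum_i\lambda_i\nabla^2g_i,\,0)$, so $\psi$ is monotone on the orthant. Taking $\lambda=0$ shows that $\mathrm{CP}(\psi)$ is solvable exactly when $g(x)\ge0$ for some $x\ge0$.

- Let $g_1=x_1-4$ and $g_i=x_i-x_{i-1}^2$ for $i\ge2$. The problem is solvable, but by induction $g(x)\ge-e$ forces $x_i\ge2^{2^{i-1}}+1$.
- Let $g=(a_1-x_1^2,\dots,a_k-x_k^2,\ \sum_ix_i-a_0)$ with positive integers $a_i$. The problem is solvable exactly when $\sum_{i\ge1}\sqrt{a_i}\ge a_0$.

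In spite of these large solutions, we will show that $\rho(\psi)$ is determined inside a box of side $\Gamma$. We need a version, for the orthant, of the quadratic lower bound of [20].

**Lemma 5.2.** *Let $f$ be a polynomial of degree at most $d$ which is convex on $\Re^n_+$. Put $G(x):=f(x)-f(0)-\nabla f(0)^Tx$ and $H:=\int_{[0,1]^n}\nabla^2f(y)\,dy$. Then*

$$
x^THx\le8d^4\Big(G(x)+\max_{[0,2]^n}G\Big)\qquad(x\ge0).
$$

*Proof.* The function $G$ is convex and nonnegative on $\Re^n_+$, and $G(0)=0$. For $y\in[0,1]^n$ and $t\in[0,1]$,

$$
0\le G(y+tx/2)\le\tfrac12\big(G(2y)+G(x)\big).
$$

Applying Markov's inequality twice in $t$ gives $\frac14x^T\nabla^2f(y)x\le2d^4(G(2y)+G(x))$. Integrate over $y$. $\square$

Write $f_h:=-p_h$. This polynomial depends linearly on $h$, and it is convex on $\Re^n_+$ for $h\in N\cap\Re^n_+$ by Lemma 2.1. The following procedure removes directions $h$ with $v(h)=-\infty$.

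**Reduction procedure.** Set $C:=N\cap\Re^n_+$.

**while** $C\ne\{0\}$ **do**

1. Compute $I:=\{i:\ h_i>0\text{ for some }h\in C\}$ and the orthogonal projector $\Pi$ onto $U:=\{h\in N:\ h_i=0\ (i\notin I)\}$. Then $C=U\cap\Re^n_+$.

2. Compute $\bar h\in C\cap\Sigma$ with $\bar h_i>0$ for all $i\in I$, and put $H:=\int_{[0,1]^n}\nabla^2f_{\bar h}(y)\,dy$.

3. Let $Z:=\{(w,s):\ w\ge0,\ s\ge0,\ Hw=0,\ \Pi(Jw-s)=0\}$. Look for $(w,s)\in Z$ with $\bar h^Ts=1$. If there is none, stop.

4. Set $C:=\{h\in C:\ h_i=0\text{ whenever }s_i>0\}$.

**end**

**Theorem 5.3.** *Let $\psi$ be as in Theorem 1.2. The procedure can be carried out in time $\mathrm{poly}(\ell)$. If it ends with $C=\{0\}$, then $\rho(\psi)=-\infty$. Otherwise*

$$
\rho(\psi)=\min_{x\in[0,\Gamma]^n}g(x),\qquad g(x):=\max_{h\in C\cap\Sigma}f_h(x). \tag{8}
$$

*Proof.* The matrices $J$, $\bar S$ and $H$ are computed monomial by monomial. The remaining operations are linear algebra and linear programming. Each pass removes at least one index from $I$, so there are at most $n$ passes. The data in Steps 1–3 are computed from $\psi$ and $I$ alone. Their encoding lengths are therefore $\mathrm{poly}(L)$ and do not accumulate.

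Consider one pass. Let $h\in C$ and $Hw=0$. Then $w^T\nabla^2f_{\bar h}(y)w=0$ on $[0,1]^n$. For small $\sigma>0$ we have $\bar h-\sigma h\in C$, so

$$
0\preceq\sigma\nabla^2f_h(y)\preceq\nabla^2f_{\bar h}(y)\qquad(y\ge0).
$$

Thus $\nabla^2f_h(y)w$ vanishes on the cube, and hence everywhere. This proves

$$
f_h(x+w)=f_h(x)-h^T\Pi Jw\qquad(h\in C,\ Hw=0,\ x\in\Re^n). \tag{9}
$$

If $h$ is removed in Step 4, then $h^T\Pi Jw=h^Ts>0$. By (9), $f_h(tw)\to-\infty$ as $t\to\infty$, so $v(h)=-\infty$. By Theorem 2.2, the identity $\rho(\psi)=\max_{h\in C\cap\Sigma}v(h)$ is therefore preserved. This settles the case $C=\{0\}$.

Suppose that the procedure stops in Step 3. The set $C\cap\Sigma$ is compact and convex, and $f_h(x)$ is linear in $h$ and convex in $x\ge0$. The minimax theorem gives

$$
\rho(\psi)=\inf_{x\ge0}g(x).
$$

Every $(w,s)\in Z$ has $\bar h^Ts=0$. Hence $s$ vanishes on $I$, and

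$$
\Pi Jw=\Pi s=0\qquad((w,s)\in Z). \tag{10}
$$

Let $x\ge0$ satisfy $g(x)\le g(0)$. For $h\in C\cap\Sigma$, convexity gives

$$
f_h(0)-h^TJx\le f_h(x)\le g(0)\le\Gamma .
$$

Thus $Jx+\Gamma e$ belongs to the dual cone of $C$, which is $\Re^n_++U^\perp$. In other words, $\Pi(Jx-s)=-\Gamma\,\Pi e$ for some $s\ge0$. By Hoffman's bound, $(x,s)$ is within distance $\Gamma(1+\|Hx\|)$ of $Z$. Together with (10), this yields

$$
\|\Pi Jx\|\le\Gamma(1+\|Hx\|). \tag{11}
$$

Now apply Lemma 5.2 to $f_{\bar h}$. Using $f_{\bar h}(x)\le g(0)$ and (11), we obtain

$$
\|Hx\|^2\le\Gamma\,x^THx\le\Gamma\big(1+f_{\bar h}(x)-f_{\bar h}(0)+\bar h^T\Pi Jx\big)\le\Gamma(1+\|Hx\|).
$$

Therefore $\|Hx\|\le\Gamma$ and $\|\Pi Jx\|\le\Gamma$. By Hoffman's bound at the origin, the system

$$
x'\ge0,\qquad Hx'=Hx,\qquad\Pi Jx'=\Pi Jx
$$

has a solution with $\|x'\|\le\Gamma$. By (9), $g(x')=g(x)$. This proves (8). $\square$

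## 6 Algorithms and their complexity bounds

We use the central-cut ellipsoid method in the following form [10, Theorem 3.2.1]. Suppose that a convex set lies in a known ball of radius $R'$ and has volume greater than $\omega$. Then an oracle cannot separate every query point of the method from this set for more than $\mathrm{poly}(n,\log R',\log\omega^{-1})$ steps. The query points are rational, and the computation takes polynomial time when the oracle's answers have polynomial length.

The next lemma is known (cf. [1, 17]). We include a short proof based on the extragradient cut of [1].

**Lemma 6.1.** *Let $\psi$ be monotone on $\Re^n_+$, let $R\ge1$ be an integer, and let $\eta\le1$ be a power of two. A rational $x\in[0,R]^n$ with $\mathrm{gap}_R(x)\le\eta$ can be found with $\mathrm{poly}(L,\log R,\log\eta^{-1})$ bit operations and evaluations of $\psi$.*

*Proof.* Let $B:=[0,R]^n$, and let $x^\circ\in B$ satisfy $\mathrm{gap}_R(x^\circ)=0$. From $L$ and $R$, compute an integer $\Lambda\ge1$ of polynomial length which bounds the diameter of $B$, the norm of $\psi$ on $B$ and its Lipschitz constant there. Put $t:=\eta/(2\Lambda^3)$ and $\sigma:=t\eta/(2\Lambda)$. The convex set

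$$
X:=\{u\in B:\ \|u-x^\circ\|\le\sigma\}
$$

contains a cube of side $\sigma/n$.

Run the ellipsoid method for $X$. A query $x\notin B$ is separated by a facet of $B$. For $x\in B$, find a vertex $z$ attaining $\mathrm{gap}_R(x)$, and stop if the gap is at most $\eta$. Otherwise put $x':=x+t(z-x)$ and $c:=\psi(x')$. Then

$$
c^T(x-z)>\eta-t\Lambda^3=\eta/2,\qquad c^T(x'-x^\circ)\ge\psi(x^\circ)^T(x'-x^\circ)\ge0 .
$$

Hence $c^T(x-x^\circ)>t\eta/2=\Lambda\sigma$, so $c$ separates $x$ from $X$. By the volume bound, we stop after polynomially many steps. $\square$

*Proof of Theorem 1.1.* Parts (i) and (ii) are contained in Theorem 4.1. Let $\Gamma_0$ be a power of two which bounds $\|x^*\|$ in case (i) of that theorem and $\|h\|_1$ in case (ii). Put $R:=\Gamma_0+1$. Let $\Gamma_1\ge2\Gamma_0$ be a power of two which serves as the constant of Theorem 4.3 for this $R$. These numbers are of the form $2^{\mathrm{poly}(L)}$ and depend only on $L$. The algorithm is as follows.

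1. Set $\eta:=(\epsilon/\Gamma_1)^{d+1}$.
2. Find $x\in[0,R]^n$ with $\mathrm{gap}_R(x)\le\eta$ by Lemma 6.1.
3. If $\psi(x)\ge-\eta e$, report "solvable" and return $x$. Otherwise report "infeasible".

If the problem is solvable, then the test in Step 3 succeeds by Lemma 4.2, and $x$ is within distance $\epsilon$ of a solution by Theorem 4.3. If it is not, then $h^T\psi(x)\le-1<-\eta\|h\|_1$, so the test fails. Finally, $\log R$ and $\log\eta^{-1}$ are polynomial in $L$ and $\log\epsilon^{-1}$. $\square$

When $\psi$ is given by its monomials, the certificate in (ii) is found by solving the linear system (3).

*Proof of Theorem 1.2.* (i): Apply Theorem 5.3. If $C\ne\{0\}$, the function $g$ in (8) is convex on the box, and $|g|$ and its Lipschitz constant there are bounded by $\Gamma$. At a rational point $x$ of the box, one linear program gives $g(x)$ and a maximizing $h$, and $\nabla f_h(x)$ is a subgradient. The ellipsoid method, applied to the truncated epigraph of $g$, computes the minimum within $\epsilon$ in polynomial time [10, Chapter 4].

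(ii): Apply (i) with accuracy $\epsilon/8$. If the estimate exceeds $\epsilon/8$, then $\rho(\psi)>0$, and we report strong infeasibility. Otherwise $\rho(\psi)\le\epsilon/4$, so $\mathrm{CP}(\psi')$ is solvable for $\psi':=\psi+\frac\epsilon2e$ by Theorem 2.2.

In that case, apply Lemma 6.1 (after clearing the denominator) to obtain a gap of at most $\eta=\epsilon^2/4$ for $\psi'$ on the boxes of side $2,4,8,\dots$ in turn. Stop as soon as $\|\min\{x,\psi(x)\}\|_\infty\le\epsilon$. Once the side is at least $R+1$, Lemma 4.2 gives

$$
-\eta\le\min\{x_i,\psi'_i(x)\}\le\sqrt\eta=\epsilon/2\qquad(i=1,\dots,n),
$$

and the stopping test holds. $\square$

Theorem 1.1 extends directly to polyhedral constraints.

**Corollary 6.2.** *Let $\phi$ be a globally monotone integer polynomial map of size $L$, and let $X=\{x:Ax\ge c\}$ have integer data of encoding length $L'$. With $\mathrm{poly}(L,L',\log\epsilon^{-1})$ bit operations and evaluations of $\phi$, one can decide whether some $x\in X$ satisfies*

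$$
\phi(x)^T(z-x)\ge0\qquad\text{for all }z\in X,
$$

*and, if so, find a point within distance $\epsilon$ of such an $x$.*

*Proof.* Write $x=x^+-x^-$, and put

$$
\psi(x^+,x^-,\lambda):=\big(\phi(x)-A^T\lambda,\ \ A^T\lambda-\phi(x),\ \ Ax-c\big).
$$

This map is globally monotone and has polynomial size. By linear programming duality, the solutions of the variational inequality are exactly the vectors $x^+-x^-$ obtained from solutions of $\mathrm{CP}(\psi)$. Apply Theorem 1.1 with accuracy $\epsilon/2$. $\square$

In particular, the corollary applies to minimizers of globally convex polynomials over polyhedra, and to saddle points of globally convex-concave polynomials over products of polyhedra. The polyhedra may be unbounded.

Theorem 4.1 also bounds how far the homogeneous path must be followed. As in [2, 22], let

$$
\psi_{\mathrm H}(x,\tau):=\big(\tau\psi(x/\tau),\ -x^T\psi(x/\tau)\big),\qquad s_{\mathrm H}:=(e,1)-\psi_{\mathrm H}(e,1).
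$$

For $\beta\in(0,1)$ and $\mu>0$, consider positive vectors $(x,\tau)$ and $(y,\kappa)$ satisfying

$$
(y,\kappa)-\psi_{\mathrm H}(x,\tau)=\mu s_{\mathrm H},\qquad\tau\kappa\ge(1-\beta)\mu. \tag{12}
$$

These relations hold on the path, and at the iterates of the algorithms in [22].

**Corollary 6.3.** *Let $\psi$ be as in Theorem 1.1. There is $\Gamma=2^{\mathrm{poly}(L)}$ such that, whenever (12) holds with $\mu<(1-\beta)/\Gamma^2$, the problem $\mathrm{CP}(\psi)$ is solvable if and only if $\tau>\kappa$.*

*Proof.* Put $z:=x/\tau$. In case (i) of Theorem 4.1, monotonicity gives $\psi(z)^T(x^*-z)\le0$. Hence

$$
\kappa\le y^Tx^*+\kappa=\tau\psi(z)^T(x^*-z)+\mu\,s_{\mathrm H}^T(x^*,1)\le\mu\Gamma ,
$$

and $\tau\ge(1-\beta)/\Gamma>\kappa$. In case (ii),

$$
0\le h^Ty=\tau h^T\psi(z)+\mu\,s_{\mathrm H}^T(h,0)\le-\tau+\mu\Gamma .
$$

Hence $\tau\le\mu\Gamma$ and $\kappa\ge(1-\beta)/\Gamma>\tau$. $\square$

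## 7 Rigidity of the scaled Lipschitz condition

We return to a general symmetric cone $K$, and write $Q_p$ for the quadratic representation of $p$. With $w=z+\alpha\Delta z$, Assumption 1.2 of [22] reads

$$
\big\|Q_pw\circ Q_p^{-1}\big(\psi(w)-\psi(z)-D\psi(z)(w-z)\big)\big\|\le\theta\,\langle w-z,D\psi(z)(w-z)\rangle \tag{13}
$$

for $z,w\in\mathrm{int}K$. There, $p$ ranges over the commutative scalings of an unspecified pair $(x,y)$. Every $p\in\mathrm{int}K$ is such a scaling for $y=p^2$, so we impose (13) for all $p\in\mathrm{int}K$. Yoshise asked whether a non-affine monotone map can satisfy both this assumption and the Lipschitz condition. The following theorem gives the answer.

**Theorem 7.1.** *Let $\psi$ be differentiable on $\mathrm{int}K$ and satisfy (13) for all $z,w,p\in\mathrm{int}K$.*

**(i)** *The component of $\psi$ in each simple ideal of $V$ of rank at least two is affine.*

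**(ii)** *If $\psi$ is polynomial, then it is affine.*

*On the other hand, if $K$ has a half-line factor, then some non-affine monotone Lipschitz map satisfies (13) with $\theta=1$.*

*Proof.* (i): Fix $z$ and $w$. Let $\Delta:=\psi(w)-\psi(z)-D\psi(z)(w-z)$ and $\Delta':=Q_{w^{1/2}}\Delta$. For $a\in\mathrm{int}K$, the polar decomposition [9, Theorem III.5.1] gives $Q_aQ_{w^{-1/2}}=kQ_p$, with $p\in\mathrm{int}K$ and a Jordan automorphism $k$. For this $p$, the left-hand side of (13) equals $\|a^2\circ Q_a^{-1}\Delta'\|$. This quantity is therefore bounded in $a$.

Take $a=tc+(e-c)$, where $c$ is an idempotent. On the Peirce space $V(c,1/2)$, the map $u\mapsto a^2\circ Q_a^{-1}u$ is multiplication by $(t^2+1)/(2t)$, which is unbounded. So $\Delta'$ has no component in this space, and it operator commutes with $c$. Since $c$ is arbitrary, $\Delta'$ is central.

Let $V_1$ be a simple ideal of rank at least two, and denote components in $V_1$ by the subscript $1$. The center of $V_1$ is $\Re e_1$, so

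$$
\Delta_1\in\Re\,w_1^{-1}\qquad\text{for all }z,w\in\mathrm{int}K. \tag{14}
$$

Taking $z=e$ shows that $\psi_1(w)$ is an affine map plus $\gamma(w)w_1^{-1}$, with a differentiable scalar function $\gamma$. Substitute this into (14) and apply $Q_{z_1^{1/2}}$. With $u:=Q_{z_1^{-1/2}}w_1$ and $\xi:=2\gamma(z)+D\gamma(z)(w-z)$, we obtain

$$
\xi e_1-\gamma(z)u\in\Re\,u^{-1}.
$$

Thus $\xi\lambda-\gamma(z)\lambda^2$ takes the same value at all eigenvalues $\lambda$ of $u$.

If the rank is at least three, choose $w$ so that $u$ has three distinct eigenvalues. This gives $\gamma(z)=0$.

If the rank is two, then $\xi=\gamma(z)\operatorname{tr}u=\gamma(z)\langle z_1^{-1},w_1\rangle$ whenever the two eigenvalues differ, and hence for all $w$ by continuity. Therefore $D\gamma(z)h=\gamma(z)\langle z_1^{-1},h_1\rangle$, so $\gamma(z)/\det z_1$ is constant. Since $(\det w_1)w_1^{-1}=(\operatorname{tr}w_1)e_1-w_1$ is linear, $\psi_1$ is again affine.

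(ii): Suppose that $\psi$ has degree $k\ge2$ and leading homogeneous part $\psi^{(k)}$. Choose $h\in\mathrm{int}K$ with $\psi^{(k)}(h)\ne0$. Multiplication by $h$ is invertible, so $h\circ\psi^{(k)}(h)\ne0$. For $p=z=e$ and $w=e+th$, the left-hand side of (13) grows like $t^{k+1}$, while the right-hand side is $O(t^2)$. This is a contradiction.

For the last assertion, use $\psi(x)=-1/(1+x)$ on the half-line factor and zero on the other factors. The left-hand side of (13) is then

$$
\frac{w\,(w-z)^2}{(1+w)(1+z)^2}\le(w-z)^2\psi'(z). \qquad\square
$$

## 8 Concluding remarks

We have shown that properties (a)–(c) of monotone linear complementarity problems hold for globally monotone polynomial maps of any degree, with exact solutions replaced by points within distance $\epsilon$ of a solution. For integer polynomial maps and $K=\Re^n_+$, our results are summarized below.

| | Monotone on $\Re^n$ | Monotone on $\Re^n_+$ (monomials listed) |
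|---|---|---|
| Feasibility implies solvability | yes | no |
| Norm of the smallest solution | at most $2^{\mathrm{poly}(L)}$ | can be doubly exponential |
| Polynomial-time test of solvability | exact | up to a shift $\epsilon e$ |
| Computed point | within distance $\epsilon$ of a solution | residual at most $\epsilon$ |
| Cost of computing it | $\mathrm{poly}(L,\log\epsilon^{-1})$ | $\mathrm{poly}(\ell,\log\epsilon^{-1},\log(2+R))$ |

Our algorithms use the ellipsoid method, and we have not optimized the polynomials. Corollary 6.3 supplies a stopping rule for a homogeneous interior point algorithm, but it does not bound the number of Newton steps. Over nonpolyhedral symmetric cones we claim no polynomial-time decision procedure. There, for a globally monotone polynomial map, Theorem 2.2 reduces the question of strong infeasibility to the linear conic system (3).

## References

[1] I. Anagnostides, G. Farina, T. Sandholm and B.H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv preprint, 2025.

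[2] E. Andersen and Y. Ye. On a homogeneous algorithm for the monotone complementarity problem. *Mathematical Programming*, 84:375–400, 1999.

[3] G. Banjac. Homogeneous self-dual embedding via perspective functions. arXiv:2607.22278, 2026.

[4] E.G. Belousov and D. Klatte. A Frank–Wolfe type theorem for convex polynomial programs. *Computational Optimization and Applications*, 22:37–48, 2002.

[5] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[6] R.W. Cottle, J.-S. Pang and R.E. Stone. *The Linear Complementarity Problem*. Academic Press, 1992.

[7] M. Cummins, M. Santamaria and B. O'Donoghue. Strongly monotone central path equations for quadratic cone programs. arXiv:2611.18403, 2026.

[8] F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Volume I. Springer, 2003.

[9] J. Faraut and A. Korányi. *Analysis on Symmetric Cones*. Oxford University Press, 1994.

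[10] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[11] L.G. Khachiyan. Convexity and complexity in polynomial programming. *Proceedings of the International Congress of Mathematicians*, Warsaw, 1983.

[12] M. Kojima, S. Mizuno and A. Yoshise. A polynomial-time algorithm for a class of linear complementarity problems. *Mathematical Programming*, 44:1–26, 1989.

[13] M.K. Kozlov, S.P. Tarasov and L.G. Khachiyan. Polynomial solvability of convex quadratic programming. *Soviet Mathematics Doklady*, 20:1108–1111, 1979.

[14] Z.-Q. Luo and S. Zhang. On extensions of the Frank–Wolfe theorems. *Computational Optimization and Applications*, 13:87–110, 1999.

[15] N. Megiddo. A monotone complementarity problem with feasible solutions but no complementary solutions. *Mathematical Programming*, 12:131–132, 1977.

[16] J.J. Moré. Classes of functions and feasibility conditions in nonlinear complementarity problems. *Mathematical Programming*, 6:327–338, 1974.

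[17] A. Nemirovski, S. Onn and U.G. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35:52–78, 2010.

[18] Yu. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[19] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[20] L. Slot, D. Steurer and M. Wiedmer. Hesse's redemption: Efficient convex polynomial programming. arXiv preprint, 2025.

[21] A. Yoshise. Interior point trajectories and a homogeneous model for nonlinear complementarity problems over symmetric cones. *SIAM Journal on Optimization*, 17:1129–1153, 2006.

[22] A. Yoshise. Homogeneous algorithms for monotone complementarity problems over symmetric cones. Manuscript, February 2008, revised January 2009.
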